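# Instance-Optimal Importance Weights for Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming subset selection, an algorithm sees labeled examples one at a time and learns only from those it keeps. Existing sampling rate bounds for this setting depend on a disagreement coefficient. We ask whether one algorithm can keep nearly as few examples as the best algorithm designed for the data distribution at hand. For the task solved by the IWeS-V algorithm of Citovsky et al. (2023), namely computing a version space, we show that it can.

For every finite class, bounded loss and distribution, our algorithm matches every sound competitor up to polylogarithmic factors, both in examples kept and in examples read. It returns a version space at one quarter of the competitor's radius, together with a weighted subset for black-box training. It needs no noise assumption, no knowledge of the input distribution, and only polylogarithmically many batches. We also prove that no such result holds if the radius must stay the same, or if the task is only to return one good hypothesis.

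## 1 Introduction

Subset selection reduces the cost of training by replacing a large labeled dataset with a small weighted one. Citovsky et al. (2023) study a batch streaming form of this problem. The selection rule may inspect each example and its label, but the algorithm updates its state only from the examples it has selected. Their IWeS-V algorithm maintains a version space and reaches excess risk $\tilde O(1/\sqrt T)$ on a stream of length $T$. It keeps $\tilde O(\theta_{\rm S}(L(h^*)T+\sqrt T))$ examples, where $L(h^*)$ is the best risk in the class and $\theta_{\rm S}$ is a label-aware disagreement coefficient.

This bound does not say how many examples are needed. For binary classification with the zero-one loss, $\theta_{\rm S}$ equals the coefficient used in active learning, and the selection rule of IWeS-V ignores the label. Yet an algorithm designed for a particular distribution can use labels very effectively. It can wait for a few examples that refute many hypotheses at once, and it can watch at no cost for examples that would contradict its beliefs. Must an algorithm that does not know the distribution pay much more?

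We show that it need not. Our contributions are as follows.

1. We define a quantity $\Gamma$, the cost of the cheapest sampling design that witnesses a version space. Up to constants, it lower bounds the number of examples kept by any sound algorithm, even one tailored to the distribution (Theorem 3.3).

2. We present the **C**ertified **We**ighted **S**ubset selection algorithm (CWeS), which keeps $\tilde O(\Gamma)$ examples on every distribution (Theorem 3.4). It is therefore instance optimal, up to polylogarithmic factors and a constant change of radius, with no further additive terms (Corollary 3.5).

3. We show that $\Gamma$ obeys the disagreement-based bounds. It can also be constant when IWeS-V and every active learner need $\Omega(1/\epsilon)$ examples (Proposition 3.6).

4. We show that instance optimality fails by a factor linear in the size of the class for two nearby formulations of the task (Proposition 3.7).

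The results are statistical. Like IWeS-V, our algorithm works through the hypothesis class explicitly. Its constants and logarithmic factors are large, and we report no experiments.

### 1.1 Related Work

**Disagreement.** IWeS-V descends from IWAL (Beygelzimer et al., 2009), and its enhanced analysis follows Cortes et al. (2019). These works bound the sampling rate through versions of the disagreement coefficient of Hanneke (2007). The bounds are not tight on every distribution.

**Optimal designs.** The closest result is due to Camilleri et al. (2021), who characterize the trade-off between stream length and label queries for best-arm identification in a linear model. Their algorithm needs the input distribution or a large unlabeled sample, and for agnostic classification they give an upper bound. Katz-Samuels et al. (2021) use experimental design for pool-based classification. Price and Zhou (2023) compete with the best active learner for a known input distribution, in the worst case over labels and up to a constant factor in error. In our setting the design may depend on the label, the comparison is made on each joint distribution, and every example used to learn the design is counted.

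**Instance optimality.** Our lower bound uses a change of measure in the tradition of Graves and Lai (1997) and Kaufmann et al. (2016). Wagenmaker and Foster (2023) show that learning an optimal allocation has its own complexity in general decision problems. For our task this cost is only a polylogarithmic factor. Dughmi and Pour (2026) also compare with certifiable guarantees, in passive learning. Finding all near-optimal alternatives was studied for bandits by Mason et al. (2020).

**Label-aware queries.** Balcan and Hanneke (2012) obtain minimax rates for class-conditional queries when unlabeled data are free. Our median step adapts the halving idea used there and by Littlestone (1988). Our witnesses are a statistical analogue of teaching sets (Goldman and Kearns, 1995).

**Covering.** We grow designs multiplicatively, as in parallel and online covering algorithms (Luby and Nisan, 1993; Alon et al., 2009). The idea of learning a cover from sampled elements appears in Gupta et al. (2021).

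## 2 The CWeS Algorithm

Let $\mathcal H$ be a class of $N\ge2$ hypotheses. For a labeled example $z=(x,y)$, write $\ell_h(z)=\ell(h(x),y)\in[0,1]$. Examples are drawn i.i.d. from an unknown distribution $\mathcal D$, and $\mathbb Eu$ means $\int u\,d\mathcal D$. Let $L(h)=\mathbb E\ell_h$, fix a minimizer $h^*$, and put
$$d_h=\ell_h-\ell_{h^*},\qquad \mathcal H(r)=\{h:L(h)\le L(h^*)+r\}.$$
We write $f^-=\max\{-f,0\}$. Inequalities between functions hold at every $z$, including points outside the support of $\mathcal D$. The letter $C$ denotes sufficiently large absolute constants.

A *selector* chooses a measurable rule $p_t(\cdot)\in[0,1]$ at each time $t$, based on its past observations and private randomness. The example $z_t$ is kept with probability $p_t(z_t)$. The selector observes $z_t$ if it is kept, and otherwise observes only that a rejection occurred. Eventually it returns a subset of $\mathcal H$ or gives up.

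**Definition 2.1.** For $\epsilon\in(0,1]$, a set $V$ is an *$\epsilon$-version space* if $\mathcal H(\epsilon)\subseteq V\subseteq\mathcal H(4\epsilon)$.

IWeS-V is a selector, and with high probability its final set is an $\epsilon$-version space with $\epsilon$ equal to half its final slack (Appendix A.1).

A *design* is a bounded measurable function $q\ge1$ on labeled examples. It represents a total sampling intensity: realizing it requires reading about $\sup q$ examples and keeping about $\mathbb Eq$. We call $q$ an *$(m,T)$-design* if $\mathbb Eq\le m$ and $q\le T$. The accuracy with which $q$ estimates the mean of a function $v$ is measured by
$$\|v\|_q=\max\Big\{\sup_z\frac{|v(z)|}{q(z)},\ \sqrt{\mathbb E[v^2/q]}\Big\}.$$

**Definition 2.2.** A design $q$ *certifies $f$ at scale $a>0$* if some function $v\le f$ satisfies $\|v\|_q\le a\le\mathbb Ev$.

Certification implies $\mathbb Ef>0$. Because $v$ may be much smaller than $f$, the design can ignore most of the evidence for this inequality. It cannot ignore evidence against it, since $f^-\le aq$.

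**Parameters and batches.** CWeS takes $\epsilon$, $\delta\in(0,1)$ and $T\ge128/\epsilon$, and tries increasing budgets $m$. Set
$$J=\lceil\log_2(520T)\rceil+1,\quad \lambda=C\log\frac{NT}{\delta},\quad K=2J^2,\quad \kappa=\frac1{4800Jm},\quad n=\lceil\lambda/\kappa\rceil.$$
A *batch with design $p\le1040T$* reads $n_0=\lceil1040\lambda T\rceil$ examples and keeps each with probability $\lambda p(z)/n_0$. For such a batch, $\langle u\rangle=\lambda^{-1}\sum_{z\text{ kept}}u(z)$ is an unbiased estimate of $\mathbb E[pu]$.

The first subroutine receives functions $f=(f_g)_{g\in U}$ bounded in absolute value by 4, a scale $b\in[1/T,1]$, and draws from a distribution $\nu$ on $U$. It grows a design and removes hypotheses as their functions become certified.

> **Cover**$(U,f,b,\nu)$. Set $p=1+(22/b)\max_{g\in U}f_g^-$. Repeat $K$ times:
> 1. Draw a batch with design $p$. For $g\in U$ and $a\in\{2^jb/22:0\le j<J\}$, let $\phi_{g,a}=\min\{f_g/(ap),1\}$. Let $\phi_g=\phi_{g,a}$ for the least $a$ with $\langle\phi_{g,a}^2\rangle\le64$, or for the largest $a$ if there is none.
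> 2. Remove from $U$ every $g$ with $\langle\phi_g\rangle\ge10$.
> 3. Take fresh draws $g_1,\dots,g_n\sim\nu$ and set $\hat\sigma=\frac1n\sum_{i:g_i\in U}\phi_{g_i}^2$. Double $p(z)$ wherever $\hat\sigma(z)\ge\kappa$ and $p(z)<520T$.

The initial design in Cover can be expensive, and we do not know which hypotheses are responsible. The next subroutine samples hypotheses according to their share of the cost of an envelope $\max_g e_g$, where $0\le e_g\le4$. The sharing rule is the Shapley value of the airport game (Littlechild and Owen, 1973).

> **Trim**$(U,f,b,e)$. Repeat:
> 1. Let $\bar e=\max_{g\in U}e_g$, with $\bar e=0$ if $U$ is empty. Keep examples with probability $\bar e(z)/4$ until $Kn$ are kept or $\lceil Kn/(2bm)\rceil$ are read. If fewer than $Kn$ were kept, stop.
> 2. For each kept $z$, draw $t$ uniformly from $(0,\bar e(z))$ and then $g$ uniformly from $\{g\in U:e_g(z)>t\}$. Run Cover on $(U,f,b)$ with these $Kn$ draws.
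>
> **Descend**$(f,\beta)$. Set $U=\mathcal H$. For $b=1,\frac12,\dots,\beta$, run Trim$(U,f,b,f^-)$.
>
> **Sieve**$(f,\beta)$. Run Descend$(f,\beta)$. While $U\ne\emptyset$, run Cover$(U,f,\beta,\mathrm{Unif}(U))$. If one of these calls removes less than a $1/100$ fraction of its input set, return that input set. Otherwise return $\emptyset$.
>
> **Split**$(\hat c,s,\beta)$. Let $f_g=\ell_g-\hat c-s$ and $f'_g=\hat c+2s-\ell_g$.
> 1. Run Descend$(f,\beta)$ and then Trim$(U,f,\beta,(f')^-)$.
> 2. While $U\neq\emptyset$, run Cover at scale $\beta$ with uniform $\nu$ on two copies of $U$, one for $f$ and one for $f'$. *Discard* the hypotheses removed for $f$, *accept* the others removed for $f'$, and delete both kinds from $U$.
> 3. Return the accepted set.

A call to Sieve or Split is *halted* once it has kept $C\lambda J^6m\log N$ examples, read $C\lambda J^4T\log N$ examples, or used $CJ^3\log N$ batches.

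Finally, $h^*$ is unknown, so CWeS compares hypotheses with a reference function $c$ that it refines in phases.

> **Algorithm 1: CWeS**$(\epsilon,\delta,T)$. Let $\beta_0$ be the power of two in $(\epsilon/128,\epsilon/64]$. For $m=1,2,4,\dots$ with $m\le2T$, make the following attempt. Give up if all attempts fail.
> 1. Set $c=0$. For $\beta=1,\frac12,\dots,\beta_0$:
>    - Set $\theta_-=-2$ and $\theta_+=2$. While $\theta_+-\theta_->\beta$, run Sieve$((\ell_g-c-\theta)_g,\beta)$ at the midpoint $\theta$. Set $\theta_-=\theta$ if it returns $\emptyset$. Set $\theta_+=\theta$ if it returns a nonempty set or is halted.
>    - Let $U$ be the set returned at $\theta_+$. If there is none, the attempt fails. If $\beta>\beta_0$, replace $c(z)$ by a median of $(\ell_g(z))_{g\in U}$.
> 2. Let $\hat c=c+\theta_-$, $V_0=$ Split$(\hat c,\epsilon/8,\beta_0)$ and $V=$ Split$(\hat c,\epsilon/2,\beta_0)$. The attempt fails if either call is halted or $V_0=\emptyset$.
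> 3. Let $\bar p$ be the pointwise maximum of the designs used by Cover in step 2. Draw a batch $\mathcal S$ with design $\bar p$, and give each of its examples the weight $1/(\lambda\bar p(z))$. Return $V$ and $\mathcal S$.

## 3 Theoretical Guarantees

All proofs are in Appendix A.

### 3.1 Generalization bound

The output of CWeS is valid on every distribution. Let $\hat L$ denote the weighted loss on $\mathcal S$.

**Theorem 3.1.** For every $\mathcal D$, with probability at least $1-\delta$, either CWeS gives up or both of the following hold.

1. The set $V$ is an $(\epsilon/4)$-version space.
2. Every $h\in\mathcal H$ with $\hat L(h)\le\min_{g\in\mathcal H}\hat L(g)+\epsilon/4$ belongs to $V$, and hence satisfies $L(h)\le L(h^*)+\epsilon$.

The second statement allows approximate training over the whole class, so the training procedure needs only $\mathcal S$.

### 3.2 Sampling rate bounds

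A selector is *sound* if, under every distribution, the probability that it returns a set other than an $\epsilon$-version space is at most $1/10$. It *succeeds on $\mathcal D$* if it returns an $\epsilon$-version space with probability at least $9/10$ under $\mathcal D$.

Let $\mathrm{OPT}_{\mathcal D}(\epsilon,T)$ be the infimum of the expected number of examples kept under $\mathcal D$, over sound selectors that succeed on $\mathcal D$ and read at most $T$ examples in expectation. These competitors may be designed with full knowledge of $\mathcal D$, may change their rule at every step, and may give up on other distributions.

**Definition 3.2.** A design $q$ is an *$\epsilon$-witness* if each $h\in\mathcal H$ satisfies at least one of the following:

- (W1) $\|d_h\|_q\le\epsilon$;
- (W2) $q$ certifies $d_h$ at a scale of at least $3\epsilon/4$.

Let $\Gamma_{\mathcal D}(\epsilon,T)=\inf\{\mathbb Eq: q\le T\text{ is an }\epsilon\text{-witness}\}$.

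**Theorem 3.3.** For every $\mathcal D$ and $T\ge1$,
$$\Gamma_{\mathcal D}(\epsilon,CT)\le C\,\big(1+\mathrm{OPT}_{\mathcal D}(\epsilon,T)\big).$$

CWeS attains this lower bound. Write $\Lambda(T)=\log N\cdot\log(NT/\delta)\cdot\log^8(2T)$.

**Theorem 3.4.** Let $T_0\ge1/\epsilon$ and suppose $\Gamma_{\mathcal D}(\epsilon,T_0)<\infty$. With probability at least $1-\delta$, CWeS$(\epsilon,\delta,CT_0)$ returns an output satisfying both conclusions of Theorem 3.1, and it

- keeps $O(\Gamma_{\mathcal D}(\epsilon,T_0)\Lambda(T_0))$ examples in total,
- reads $O(T_0\Lambda(T_0))$ examples, and
- uses $O(\log N\log^6(2T_0))$ batches.

Combining the two theorems gives our main result.

**Corollary 3.5 (Instance optimality).** Let $T\ge1/\epsilon$. For every $\mathcal D$ with $\mathrm{OPT}_{\mathcal D}(\epsilon,T)<\infty$, with probability at least $1-\delta$, CWeS$(\epsilon,\delta,CT)$ returns an output satisfying both conclusions of Theorem 3.1. It reads $O(T\Lambda(T))$ examples and keeps
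$$O\big((1+\mathrm{OPT}_{\mathcal D}(\epsilon,T))\,\Lambda(T)\big).$$

We next compare $\Gamma$ with the coefficient of Citovsky et al. (2023),
$$\theta_{\rm S}=\sup_{r>0}\frac1r\,\mathbb E\max_{h:\,\mathbb E|d_h|\le r}|d_h|.$$

**Proposition 3.6.**

(a) If $T\ge C(L(h^*)+\epsilon)/\epsilon^2$, then
$$\Gamma_{\mathcal D}(\epsilon,T)=O\Big(\min\Big\{1+\theta_{\rm S}\Big(\frac{L(h^*)^2}{\epsilon^2}+\log\frac2\epsilon\Big),\ \frac{L(h^*)+\epsilon}{\epsilon^2}\Big\}\Big).$$

(b) For every large integer $1/\epsilon$, there is a binary classification problem with $N=O(\epsilon^{-2})$ and $\Gamma_{\mathcal D}(\epsilon,2/\epsilon)\le4$. On this problem, every sound and successful selector whose rules ignore the label keeps $\Omega(1/\epsilon)$ examples in expectation, whatever the stream length.

For $\epsilon$ of order $T^{-1/2}$, part (a) gives $O(\min\{1+\theta_{\rm S}(L(h^*)T+\log T),\ L(h^*)T+\sqrt T\})$. Up to logarithms, this recovers the bounds for IWeS-V and its enhanced variant. In part (b), CWeS keeps polylogarithmically many examples, while the lower bound applies to IWeS-V, IWAL and uniform sampling.

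### 3.3 Limits of instance optimality

Corollary 3.5 concerns version spaces, and it shrinks their radius. Neither feature can be dropped. Soundness and success are defined for other tasks in the same way as above.

**Proposition 3.7.** For every large $n$, there are a class of size $2n$ and distributions $\mathcal D_1,\dots,\mathcal D_n$ with the following property. Let $\epsilon=1/(20n)$, and consider either of two tasks:

- (a) return one hypothesis of excess risk at most $\epsilon/(2n)$;
- (b) return an $\epsilon$-version space.

For each $i$, some sound selector succeeds on $\mathcal D_i$, reads $O(n^2)$ examples and keeps $O(1)$ in expectation. However, every sound selector that succeeds on all the $\mathcal D_i$ keeps $\Omega(n)$ examples in expectation on one of them.

## 4 Conclusion

In label-aware streaming selection, finding a version space costs little more than verifying one. A single batch algorithm attains the cost $\Gamma$ of the best witness on every distribution, and $\Gamma$ captures savings from labels that the disagreement coefficient misses. It remains open how small the logarithmic overhead can be, and whether the guarantee can be achieved with access to the class only through a training oracle.

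# Supplementary Material

## A Proofs

### A.1 Proofs for statements in Section 2

**Properties of the norm.** The norm $\|v\|_q$ is nondecreasing in $|v|$ and nonincreasing in $q$. Also $\|1\|_q\le1$, and $\|v\|_{tq}\le\|v\|_q/\sqrt t$ for $t\ge1$. Certification is preserved when the design increases, and a sum of certified functions is certified at the sum of the scales. Cauchy–Schwarz gives $|\mathbb Ev|\le\|v\|_q\sqrt{\mathbb Eq}$, so
$$\|v-\mathbb Ev\|_{q+\mathbb Eq}\le2\|v\|_q.\tag{1}$$

**IWeS-V returns a version space.** After $t$ examples, IWeS-V retains the hypotheses whose weighted loss is within $\Delta_t=\sqrt{8\log(2T(T+1)N^2/\delta)/t}$ of the best surviving one. While two hypotheses both survive, their weighted loss difference on each example lies in $[-1,1]$. Apply the Hoeffding–Azuma inequality, stopped when either is removed, and take a union bound. With probability $1-\delta$, all empirical differences between survivors are within $\Delta_t/2$ of their means. By induction, the set retained after $t$ examples contains $\mathcal H(\Delta_t/2)$ and is contained in $\mathcal H(3\Delta_t/2)$.

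### A.2 Proofs for statements in Section 3.1

If $|u|\le1$ is fixed before a batch with design $p$, Bernstein's inequality gives
$$|\langle u\rangle-\mathbb E[pu]|\le\tfrac1{10}\big(1+\sqrt{\mathbb E[pu^2]}\big)\tag{2}$$
except with probability $2e^{-\lambda/200}$. Taking $u=1$ shows that the batch size lies between $0.8\lambda\mathbb Ep$ and $1.2\lambda\mathbb Ep$.

Our analysis of CWeS uses (2) and the Chernoff bounds in Lemmas A.3 and A.4. By the halting rule, it uses $\mathrm{poly}(N,J)$ such events. Each has conditional failure probability at most $\mathrm{poly}(T)e^{-\lambda/200}$, so all hold together with probability $1-\delta$. We work on this event whenever we analyze CWeS.

**Lemma A.1.** In each round of Cover, every $g\in U$ satisfies $\mathbb E[p\phi_g^2]\le65$. If $g$ is removed, then $p$ certifies $f_g$ at some scale. Otherwise $\mathbb E[(1-\phi_g)f_g]\le b/2$.

*Proof.* The initial design ensures $|\phi_{g,a}|\le1$. Put $A(a)=\mathbb E[p\phi_{g,a}^2]$. The largest scale exceeds 4, so $A\le1$ there, and by (2) some scale passes the test in step 1.

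Let $a$ be the chosen scale, and let $B=\mathbb E[p\phi_g]$. By (2), $A(a)\le65$, and so $|\langle\phi_g\rangle-B|\le1$. If $a>b/22$, the test failed at $a/2$, which gives $A(a/2)\ge63$. Since $|\phi_{g,a/2}|\le2|\phi_{g,a}|$, we then have $A(a)>15$.

If $g$ is removed, then $B\ge9$. The function $v=ap\phi_g\le f_g$ satisfies $\|v\|_p\le a\sqrt{65}\le9a\le\mathbb Ev$.

Otherwise $B\le11$. Since $f_g=ap\phi_g$ wherever $\phi_g<1$,
$$\mathbb E[(1-\phi_g)f_g]=a(B-A(a)).$$
This is negative if $a>b/22$, and at most $11a=b/2$ if $a=b/22$. ∎

**Proof of Theorem 3.1.** In the last phase, either $\theta_-=-2$ or the function $\ell_{h^*}-c-\theta_-$ was certified. In both cases $\mathbb E\hat c<L(h^*)$. Each $g\in V$ has $\hat c+\epsilon-\ell_g$ certified, so $L(g)<L(h^*)+\epsilon$.

Fix $g_0\in V_0$ and $g\notin V$. The design $\bar p$ certifies both $\hat c+\epsilon/4-\ell_{g_0}$ and $\ell_g-\hat c-\epsilon/2$. It therefore certifies their sum $F=\ell_g-\ell_{g_0}-\epsilon/4$. In particular $L(g)>L(h^*)+\epsilon/4$, which completes the first claim.

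Choose $v\le F$ and $a>0$ with $\|v\|_{\bar p}\le a\le\mathbb Ev$. Applying (2) to $u=v/(a\bar p)$ on the last batch gives
$$\hat L(g)-\hat L(g_0)-\tfrac\epsilon4\langle1/\bar p\rangle=\langle F/\bar p\rangle\ge0.8a.$$
It remains to control the constant term. By (2), $\langle1/\bar p\rangle\ge0.8$, which already suffices if $a\ge\epsilon/4$. If $a<\epsilon/4$, we use the lower bound on the scales produced by Cover. Each of the two certificates has scale at least $9\beta_0/22$, so we may take $a\ge\epsilon/160$. Bernstein's inequality for $u=1/\bar p$ gives $\langle1/\bar p\rangle\ge0.99$ except with probability $e^{-\Omega(\lambda)}$, which we include in the union bound. Hence
$$\hat L(g)-\hat L(g_0)\ge0.99\cdot\tfrac\epsilon4+0.8\cdot\tfrac{\epsilon}{160}>\tfrac\epsilon4.$$
This proves the second claim. ∎

### A.3 Proofs for statements in Section 3.2

#### The lower bound

Fix a selector whose stopping time $\tau$ has finite mean under $\mathcal D$. Let $\mathbf E$ denote expectation over its run under $\mathcal D$, and let $m$ be the expected number of examples it keeps. Define
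$$q(z)=\mathbf E\sum_{t\le\tau}p_t(z)+m+1,\qquad\text{so that}\qquad\mathbb Eq=2m+1.$$

**Lemma A.2.** There is an absolute constant $\eta_0\in(0,1/16]$ with the following property. Let $\mu=(1-\phi)\mathcal D+\omega\delta_{z_0}$, where $|\phi|\le1$, $\omega\ge0$ and
$$\eta:=\mathbb E[q\phi^2]+\omega q(z_0)\le\eta_0.$$
Then the total mass $M$ of $\mu$ lies in $[1/2,3/2]$. Moreover, the laws of the selector's output under $\mathcal D$ and $\mathcal D'=\mu/M$ are within $1/20$ in total variation.

*Proof.* Since $q\ge m+1$, we have $|M-1|\le2\sqrt{\eta/(m+1)}\le1/2$. Write $\mathcal D'=r\mathcal D+\omega'\delta_{z_0}$, with $r=(1-\phi)/M$ and $\omega'=\omega/M$. From $(r-1)^2\le8\phi^2+8(M-1)^2$ we get
$$\mathbb E[q(r-1)^2]+\omega'q(z_0)\le74\eta.$$

Consider one step with rule $p$. Let $\pi$ and $\pi'$ be the probabilities of keeping the example under $\mathcal D$ and $\mathcal D'$. We define a function $\rho\geq0$ of the observation. Set $\rho=r(z)$ when $z$ is kept. For a rejection there are two cases.

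- If $\pi\le1/2$, set $\rho=(1-\pi')/(1-\pi)$. Then $\rho$ has mean $1-\omega'p(z_0)$. By Cauchy–Schwarz, the mean of $(\rho-1)^2$ is
$$\mathbb E[p(r-1)^2]+\frac{(\pi'-\pi)^2}{1-\pi}\le3\,\mathbb E[p(r-1)^2]+4\omega'p(z_0).$$
- If $\pi>1/2$, set $\rho$ equal to the conditional mean of $r$ given a rejection. Then $\rho$ has mean $1-\omega'$. By Jensen's inequality, the mean of $(\rho-1)^2$ is at most $\mathbb E(r-1)^2$.

In both cases, the law of the observation under $\mathcal D'$ is at least $\rho$ times its law under $\mathcal D$. The nonnegative means of $1-\rho$ and $(\rho-1)^2$ sum to at most
$$5\,\mathbb E[(p+\pi)(r-1)^2]+5\omega'(p(z_0)+\pi).$$
Summed over the run, this has expectation at most $\gamma=370\eta$.

Let $X=\sum_{t\le\tau}(\rho_t-1)$, $Y=\sum_{t\le\tau}(\rho_t-1)^2$ and $W=\prod_{t\le\tau}\rho_t$. Then $\mathbf EY\le\gamma$. Splitting $X$ into a martingale and its compensator gives $\mathbf E|X|\le\sqrt\gamma+\gamma$.

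If $Y\le1/4$, every $\rho_t$ is at least $1/2$, so $\log W\ge X-Y$. Hence $(1-W)_+\le|X|+4Y$ in all cases. Any event $\mathcal E$ about the output therefore has probability under $\mathcal D'$ at least
$$\mathbf E[W1_{\mathcal E}]\ge\Pr\nolimits_{\mathcal D}(\mathcal E)-\sqrt\gamma-5\gamma.$$
Choose $\eta_0$ so that $\sqrt\gamma+5\gamma\le1/20$. ∎

**Proof of Theorem 3.3.** Take a sound selector that succeeds on $\mathcal D$ with $\mathbf E\tau\le T$, and let $q_1=2q/\eta_0$. For a design $q'$, call a measure $\mu$ of the form in Lemma A.2 a *$q'$-perturbation* if $\mathbb E[q'\phi^2]\le1$ and $\omega q'(z_0)\le1$. Primes on $L$ and $\mathcal H(\cdot)$ refer to the normalization of $\mu$.

Let $G$ be the set of hypotheses that appear in the output with probability at least $2/5$ under $\mathcal D$. For any other hypothesis, the selector returns a set omitting it with probability at least $1/2$. By Lemma A.2 and soundness, every $q_1$-perturbation satisfies
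$$\mathcal H'(\epsilon)\subseteq G\subseteq\mathcal H'(4\epsilon).\tag{3}$$
Taking $\mu=\mathcal D$ shows that $h^*\in G$.

*Hypotheses in $G$.* For $h\in G$, (3) gives $|\int d_h\,d\mu|\le4\epsilon M$. Therefore $|\int d_h\,d(\mu-\mathcal D)|\le10\epsilon$. Choosing $\phi=0$ and $\omega=1/q_1(z_0)$ yields $|d_h|\le10\epsilon q_1$.

Suppose $\zeta=\sqrt{\mathbb E[d_h^2/q_1]}$ exceeded $10\epsilon$. Then $\phi=d_h/(\zeta q_1)$ and $\omega=0$ would give a $q_1$-perturbation with $\mathbb E[\phi d_h]=\zeta>10\epsilon$, a contradiction. Thus $\|d_h\|_{q_1}\le10\epsilon$. With $q_2=320^2q_1$ we get $\|d_h\|_{q_2}\le\epsilon/32$, so (W1) holds.

*Hypotheses outside $G$.* For any $q_2$-perturbation and $h\in G$,
$$\int d_h\,d\mu\ge\mathbb Ed_h-2\|d_h\|_{q_2}\ge-\epsilon/16,$$
so $L'(h)\ge L'(h^*)-\epsilon/8$. Fix $g\notin G$. By (3), $G$ contains a minimizer of $L'$, and $g\notin\mathcal H'(\epsilon)$. Hence $f=d_g-7\epsilon/8$ satisfies $\int f\,d\mu\ge0$ for every $q_2$-perturbation.

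Let $a_0=\sup f^-/q_2$, $\phi_a=\min\{f/(aq_2),1\}$ and $A(a)=\mathbb E[q_2\phi_a^2]$. The function $A$ is continuous and decreases to zero. Let $a$ be the least number with $a\ge\max\{a_0,\epsilon/8\}$ and $A(a)\le1$. Then $|\phi_a|\le1$, and $v=aq_2\phi_a\le f$ satisfies $\|v\|_{q_2}\le a$.

Use the perturbation with $\phi=\phi_a$ and an atom of mass $1/q_2(z_0)$ at a point nearly attaining $a_0$, omitting the atom if $a_0=0$. It gives
$$\mathbb Ev\ge aA(a)+a_0.$$
If $a>\epsilon/8$, then $A(a)=1$ or $a=a_0$. In every case, therefore, $\mathbb Ev\ge a-\epsilon/8$. The function $v+7\epsilon/8\le d_g$ has mean at least $a+3\epsilon/4$ and $q_2$-norm at most $a+\epsilon/320$, so (W2) holds.

Thus $q_2$ is a witness with $\mathbb Eq_2=O(m+1)$ and $q_2=O(T)$. ∎

#### The upper bound

We first show that Cover competes with any fixed design.

**Lemma A.3.** During a call to Cover, $\mathbb Ep$ increases by $O(J^3m)$. Let $q$ be an $(m,T)$-design fixed before the call and before its draws from $\nu$. Let $W$ be the set of hypotheses $g$ that survive the call although $q$ certifies $f_g$ at a scale of at least $b$. Then $\nu(W)\le1/100$.

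*Proof.* By Lemma A.1, each round increases $\mathbb Ep$ by at most $\mathbb E[p\hat\sigma]/\kappa\le65/\kappa$. This gives the first claim.

Write $p_k$, $\phi_{g}^{(k)}$ and $\hat\sigma_k$ for the quantities in round $k$. Let $\sigma_k(z)\in[0,1]$ be the mean of $\hat\sigma_k(z)$ over that round's draws from $\nu$. For each $z$, a Chernoff bound gives
$$\Pr\big(\sigma_k(z)\ge2\kappa,\ \hat\sigma_k(z)<\kappa\big)\le e^{-\lambda/4}.$$
By Fubini's theorem and Markov's inequality, the integral of $q$ over such points is at most $\kappa m$, except with probability $e^{-\lambda/4}/\kappa$. Consequently,
$$\mathbb E[q\sigma_k1\{\hat\sigma_k<\kappa\}]\le3\kappa m.\tag{4}$$

Fix $g\in W$, with minorant $v$ and scale $\alpha\ge b$. In every round, writing $\phi=\phi_g^{(k)}$, Lemma A.1 and Cauchy–Schwarz give
$$b/2\ge\mathbb E[(1-\phi)v]\ge\alpha\Big(1-\sqrt{\mathbb E[q\phi^2]}\Big).$$
So $\mathbb E[q\phi^2]\ge1/4$. The region where $p_k\ge520T$ contributes at most $65/520=1/8$. Therefore
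$$\mathbb E\big[q(\phi_g^{(k)})^21\{p_k<520T\}\big]\ge1/8.\tag{5}$$

There are $2J^2$ rounds and $J$ scales, so $g$ uses some scale in at least $2J$ rounds. Let $k'$ be the last of these. At a fixed scale, $(\phi_g^{(k)})^2$ is nonincreasing in $k$, because $p_k$ is nondecreasing.

If $p_{k'}(z)<520T$, then $\hat\sigma_k(z)\ge\kappa$ in at most $J$ rounds $k\le k'$, since each such round before $k'$ doubles $p(z)$. At least $J$ of the rounds with the repeated scale thus have $\hat\sigma_k(z)<\kappa$. It follows that
$$(\phi_g^{(k')})^21\{p_{k'}<520T\}\le\frac1J\sum_{k=1}^K(\phi_g^{(k)})^21\{\hat\sigma_k<\kappa\}.$$
Multiply by $q\,\nu(g)$, integrate, and sum over $g\in W$. By (4) and (5), $\nu(W)/8\le3\kappa mK/J=1/800$. ∎

**Lemma A.4.** Suppose there is an $(m,T)$-design $q$ such that, for each $g\in U$, either $q$ certifies $f_g$ at a scale of at least $b$, or $e_g\le bq$. Then Trim stops with $R:=\mathbb E\bar e\le16bm$. It calls Cover only when $R>4bm$, and it makes $O(\log N)$ calls while $R$ lies in any range $(\rho,2\rho]$.

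*Proof.* By Chernoff bounds, the first step collects $Kn$ examples if $R\ge16bm$ and fails to do so if $R\le4bm$.

Conditionally on the pattern of rejections, the kept examples are i.i.d. with law $\bar e\mathcal D/R$. Each pair $(z,t)$ thus has density $1\{0<t<\bar e(z)\}/R$ with respect to $\mathcal D$ times Lebesgue measure. Let $\nu$ be the law of the resulting hypothesis.

A hypothesis with $e_g\le bq$ can be drawn only if $t<bq(z)$, which has probability at most $bm/R\le1/4$. By Lemma A.3, the set $Q$ removed by Cover has $\nu(Q)\ge1/2$.

Let $U_{z,t}=\{g\in U:e_g(z)>t\}$, let $H_j$ be the $j$th harmonic number with $H_0=0$, and set
$$\Phi=\mathbb E\int_0^\infty H_{|U_{z,t}|}\,dt\le RH_N.$$
Since $H_j-H_{j-i}\ge i/j$, removing $Q$ decreases $\Phi$ by at least
$$\mathbb E\int_0^{\bar e(z)}\frac{|Q\cap U_{z,t}|}{|U_{z,t}|}\,dt=R\,\nu(Q)\ge R/2.$$
As $R$ never increases, at most $4H_N$ calls occur while $R\in(\rho,2\rho]$. ∎

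Call a family $f$ *admissible at scale $\beta$* if there is an $(m,T)$-design $q$ such that each $f_g$ is either certified by $q$ at a scale of at least $\beta$, or satisfies $f_g^-\le\beta q$.

**Lemma A.5.** Let $f$ be admissible at scale $\beta$.

1. Descend ends with $\mathbb E\max_{g\in U}f_g^-\le16\beta m$, and Sieve is not halted.
2. Assign in advance an $(m,T)$-design $q_U$ to each nonempty set $U$. If Sieve returns $U\ne\emptyset$, then fewer than $|U|/50$ of its members have $f_g$ certified by $q_U$ at a scale of at least $\beta$.

*Proof.* Let $b\ge\beta$. A function certified at a scale below $b$ satisfies $f_g^-\le bq$, so Lemma A.4 applies to each call of Trim.

By induction, the call at scale $b$ starts with $\mathbb E\max_Uf_g^-\le32bm$ and ends with at most $16bm$. It uses $O(\log N)$ calls to Cover, each with an initial design of mean $O(m)$. The loop in Sieve uses $O(\log N)$ more such calls.

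By Lemma A.3, each call, together with its draws, keeps $O(\lambda J^5m)$ examples, reads $O(\lambda J^3T)$ examples and uses $O(J^2)$ batches. There are $O(J\log N)$ calls, so the halting limits are not reached.

For the second claim, the last call removes fewer than $|U|/100$ hypotheses. By Lemma A.3, it leaves at most $|U|/100$ that $q_U$ certifies at a scale of at least $\beta$. ∎

**Proof of Theorem 3.4.** Take a witness $q^\circ\le T_0$ with $m_0=\mathbb Eq^\circ\le2\Gamma_{\mathcal D}(\epsilon,T_0)$. Let $v_g=d_g$ if (W1) holds, and otherwise let $v_g$ be the minorant from (W2). Put $\mu_g=\mathbb Ev_g\ge0$ and $q=128^2q^\circ$. For every $\beta\ge\beta_0$,
$$\|v_g\|_q\le\max\{\mu_g/2,\beta\},\qquad\text{and}\qquad v_g=d_g\ \text{ whenever }\mu_g<3\epsilon/4.\tag{6}$$

Every design constructed below is a $(C_1m_0,C_1T_0)$-design for an absolute constant $C_1$. We show that an attempt with $m\ge C_1m_0$ and $T\ge C_1T_0$ succeeds.

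For the current reference $c$, which takes values in $[0,1]$, put
$$\theta^*=L(h^*)-\mathbb Ec,\qquad w=\ell_{h^*}-c-\theta^*.$$
Let $C_0=2\cdot76^2(128^2+128)$. We prove by induction that, at the start of phase $\beta$,
$$\|w\|_r\le\beta\quad\text{for some }(C_0m_0,C_0T_0)\text{-design }r.\tag{7}$$
For $\beta=1$, take $r=1$. Now assume (7) and put $q_1=q+r$. Call $g$ *near* if $\mu_g\le6\beta$, and *far* otherwise.

*Step 1: the binary search locates $\theta^*$.* At a threshold $\theta$, the family is $f_g=d_g+w+\theta^*-\theta$. If $\theta\le\theta^*+\beta$, then $\tilde v_g=v_g+w-\beta$ is a minorant of $f_g$ with mean $\mu_g-\beta$.

For far $g$, we have $\|\tilde v_g\|_{q_1}\le\mu_g/2+2\beta\le\mu_g-\beta$, so $q_1$ certifies $f_g$ at a scale above $\beta$. For near $g$, we have $\|\tilde v_g\|_{q_1}\le5\beta$. The family is therefore admissible, with design $25q_1$.

We next specify the designs for Lemma A.5. Given $U$, let $u(z)$ be the largest $t\in[0,1]$ such that at least $|U|/4$ near members of $U$ satisfy $d_g(z)-v_g(z)\ge t$. Set $u=0$ if $U$ has fewer than $|U|/4$ near members. Define
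$$u'=u\min\{1,16\beta/\mathbb Eu\},\qquad q_U=81(q_1+u'/\beta),$$
with $u'=u$ if $\mathbb Eu=0$.

If $\theta\le\theta^*-\beta$, then for near $g$ the minorant $v_g+w+\beta$ shows that $q_U$ certifies $f_g$ at scale $\beta$. Every function is then certified, so Sieve returns $\emptyset$.

On the other hand, $\theta_-<\theta^*$, as in the proof of Theorem 3.1. Thus the search ends with
$$\theta^*-\beta<\theta_+<\theta^*+\beta\le2.\tag{8}$$
In particular, Sieve was run at $\theta_+$, was not halted, and returned a nonempty set $U$.

*Step 2: the median is a better reference.* By Lemma A.5, more than $0.98|U|$ members of $U$ are near. We claim that $\mathbb Eu\le16\beta$.

Suppose not, so that $\mathbb Eu'=16\beta$. For near $g\in U$, let $u_g=u'1\{d_g-v_g\ge u\}$. The means $\mathbb Eu_g$ are each at most $16\beta$ and sum to at least $4\beta|U|$. So at least $|U|/8$ of them are at least $2\beta$.

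For those $g$, the function $\tilde v_g+u_g\le f_g$ has mean at least $\beta$. Its $q_U$-norm is at most $(5\beta+4\beta)/9=\beta$. This contradicts Lemma A.5 and proves the claim.

Let $\bar v=|U|^{-1}\sum_{g\in U\text{ near}}|v_g|$, so that $\|\bar v\|_q\le3\beta$. Consider a point with $u<1$. Fewer than $|U|/5$ near members have $|v_g|>5\bar v$, and fewer than $|U|/4$ have $d_g-v_g>u$. Hence more than half of $U$ satisfies $|d_g|\le5\bar v+u$. At a point with $u=1$, every member does.

The median $c'$ therefore satisfies $|c'-\ell_{h^*}|\le5\bar v+u$. With $q'=q+u/\beta$, we obtain
$$\|c'-\ell_{h^*}\|_{q'}\le15\beta+4\beta=19\beta.$$
By (1), the design $r'=76^2(q'+\mathbb Eq')$ gives the norm bound in (7) for $c'$ at scale $\beta/2$. Since $\mathbb Eu\le16\beta$ and $1/\beta\le128T_0$, it is a $(C_0m_0,C_0T_0)$-design. These bounds do not involve $r$, so the constants do not grow across phases.

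*Step 3: both calls to Split finish.* Now $\beta=\beta_0$. By (8), $\ell_g-\hat c=d_g+w+\xi$ for a constant $\xi\in(0,2\beta)$. Both values of $s$ satisfy $8\beta\le s<64\beta$. Let $q_3=256^2q_1$.

- If $\mu_g\ge3s/2$, then $v_g+w-s\le f_g$ has mean at least $\mu_g/3$ and $q_1$-norm at most $2\mu_g$. So $q_3$ certifies $f_g$ at scale $\mu_g/3\ge\beta$.
- If $\mu_g<3s/2$, then $v_g=d_g$ by (6). Both $f_g$ and $f'_g$ have $q_1$-norm at most $4s$, and hence $q_3$-norm at most $\beta$. Moreover $\mathbb Ef'_g\ge s/2-2\beta\ge\beta$, so $q_3$ certifies $f'_g$ at scale $\beta$.

Thus $f$ is admissible, and Lemma A.4 applies to the extra call of Trim. After $O(J\log N)$ calls to Cover, both $\max_Uf_g^-$ and $\max_U(f'_g)^-$ have mean at most $16\beta m$.

By Lemma A.3, each iteration of the final loop leaves at most $|U|/50$ hypotheses. Every call to Cover starts from a design of mean $O(m)$, so the count in Lemma A.5 shows that Split is not halted. Finally, $\mathbb Ef_{h^*}=\xi-s<0$, so $h^*$ is never discarded and $V_0\ne\emptyset$. The attempt succeeds.

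*Step 4: total cost.* An attempt makes $O(J^2)$ calls to Sieve and Split. By the halting rule, these keep $O(\lambda J^8m\log N)$ examples, read $O(\lambda J^6T\log N)$ examples and use $O(J^5\log N)$ batches.

The design $\bar p$ is at most the sum of earlier designs. By (2), the final batch is therefore at most $1.5$ times as large as the earlier batches combined. Summing over the $O(J)$ attempts, whose budgets double and are at most $2C_1m_0$, gives the stated bounds. ∎

#### Comparison with the disagreement coefficient

**Proof of Proposition 3.6.** (a) For $j\ge0$ with $\epsilon_j=2^j\epsilon\le1$, put $r_j=2L(h^*)+2\epsilon_j$ and $e_j=\max_{h\in\mathcal H(2\epsilon_j)}|d_h|$. Let
$$q=1+\sum_je_jr_j/\epsilon_j^2.$$
Each $h\in\mathcal H(2\epsilon_j)$ has $\mathbb E|d_h|\le r_j$, and hence $\|d_h\|_q\le\epsilon_j$. Take the least such $j$. If $j=0$, then (W1) holds. If $j>0$, then (W2) holds with minorant $d_h$.

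Finally, $q=O((L(h^*)+\epsilon)/\epsilon^2)$ pointwise, and $\mathbb Eq\le1+\theta_{\rm S}\sum_jr_j^2/\epsilon_j^2$. These give the two bounds.

(b) Divide $[0,1)$ into cells of length $\epsilon$. Let $\mathcal H$ consist of the indicators of intervals made of cells, with the zero-one loss. Let $x$ be uniform and $y=h^*(x)$, where $h^*$ is the indicator of one cell.

Let $A$ be the set of pairs $(x,y)$ such that $y\ne h^*(x)$, or $x$ lies in that cell or a neighboring one. Put $q=1+1_A/\epsilon$, so that $\mathbb Eq\le4$. For $h\ne h^*$, the function $v=d_h1_A$ satisfies $v\le d_h$ and $\mathbb Ev\ge\epsilon$. Also $\|v\|_q\le\max\{\epsilon,\sqrt{\epsilon\,\mathbb Ev}\}\le\mathbb Ev$. So $q$ is a witness.

Now flip the labels on a block of six consecutive cells disjoint from $h^*$. Under the new distribution, $h^*$ has excess risk at least $5\epsilon$. A sound and successful selector returns a set containing $h^*$ with probability at least $0.9$ before the flip, and at most $0.1$ after it.

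If its rules ignore labels, the two runs can be coupled to agree until it keeps an example from the block. It must therefore keep one with probability at least $0.8$. There are $\Omega(1/\epsilon)$ disjoint blocks. ∎

### A.4 Proofs for statements in Section 3.3

**Proof of Proposition 3.7.** Let $\gamma=\epsilon/n$. The examples are $a_1,\dots,a_n,b_1,\dots,b_n$, and the hypotheses have losses
$$\ell_{h_j}=1_{\{a_j\}},\qquad\ell_{g_j}=\epsilon+\gamma/2+\tfrac12\,1_{\{b_j\}}.$$
Let $\mathcal D_0$ give mass $\gamma$ to each $a_j$ and mass $(1-\epsilon)/n$ to each $b_j$. Let $\mathcal D_i$ be $\mathcal D_0$ conditioned on $z\ne a_i$, and let $\mathcal D'_j$ be $\mathcal D_0$ conditioned on $z\ne b_j$.

*Tailored selectors.* Read $\lceil6/\gamma\rceil$ examples, keep only $a_i$, and give up if it appears. Under $\mathcal D_i$, nothing is kept. If $a_i$ has mass at least $\gamma/2$, the test passes with probability below $1/20$. For task (a), return $h_i$ when it passes.

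For task (b), also test whether $\{a_1,\dots,a_n\}$ has mass at most $\epsilon$ or more than $4\epsilon$, with error probability $1/20$. This reads $O(1/\epsilon)$ examples and keeps $O(1)$ in expectation under $\mathcal D_i$. If both tests pass, return $\{h_1,\dots,h_n\}$. This is an $\epsilon$-version space whenever $a_i$ has mass below $\gamma/2$ and the $a_j$ have total mass at most $4\epsilon$. Both selectors are therefore sound and succeed on $\mathcal D_i$.

*A common selector.* Suppose a sound selector succeeds on every $\mathcal D_i$ and keeps at most $m$ examples in expectation on each. Make it give up after keeping more than $20m$ examples, or after a sufficiently large fixed number of steps. It remains sound, and it returns a correct answer with probability at least $0.8$ under each $\mathcal D_i$.

Apply Lemma A.2 with reference distribution $\mathcal D_0$, for which $\mathbb Eq\le40m+3$. The distributions $\mathcal D_i$ and $\mathcal D'_j$ arise from $\phi=1_{\{a_i\}}$ and $\phi=1_{\{b_j\}}$, with $\omega=0$. The corresponding $2n$ values of $\eta$ sum to $\mathbb Eq$.

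Suppose $40m+3\le\eta_0n/2$. Then there are two indices $i$ and one index $j$ whose output laws are within $1/20$ of the law under $\mathcal D_0$.

In task (a), the only correct answer under $\mathcal D_i$ is $h_i$. Two different answers would each have probability at least $0.75$ under $\mathcal D_0$, which is impossible.

In task (b), $g_j$ has excess risk above $4\epsilon$ under $\mathcal D_i$. The selector therefore returns a set omitting $g_j$ with probability at least $0.7$ under $\mathcal D'_j$. But under $\mathcal D'_j$, we have $L(g_j)=\epsilon+\gamma/2$, while every hypothesis has risk at least $\gamma$. So $g_j\in\mathcal H(\epsilon)$, which contradicts soundness.

In both cases $m=\Omega(n)$. ∎
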